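# Stochastic ADMM with Gaussian Noise Globally Minimizes a Rescaled ℓ₀ Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of stochastic ADMM for non-convex problems relies on variance reduction and leads to critical points. For $\ell_0$ regularization this says little, because the critical points do not even depend on the regularization parameter. We ask what the method minimizes when its gradient noise persists. For Gaussian noise and a transform with orthonormal rows, we prove that, as the penalty grows, the long-run law of the iterates concentrates on *global* minimizers. The objective so minimized is not the one supplied: its $\ell_0$ term is multiplied by an explicit factor $\theta<1$ that depends only on the step sizes. We obtain the full large deviation principle. For a general surjective transform and suitable step sizes, the method selects global minimizers of the original problem.

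**Keywords.** Non-convex optimization · stochastic ADMM · $\ell_0$ regularization · large deviations

**AMS subject classifications.** 90C26 · 90C15 · 60F10 · 65K05

## 1 Introduction

Sparse regression and tomographic reconstruction lead to problems of the form
$$\min_{x\in\mathbb R^d}\ H(x)+\lambda\|Ax\|_0, \tag{1}$$
where $H$ is a smooth, possibly non-convex loss, $A\in\mathbb R^{m\times d}$ is a transform, and $\lambda>0$. Forcing any chosen entries of $Ax$ to vanish and minimizing $H$ gives a local minimizer of (1), for every $\lambda$. Typically there are exponentially many such points, so what matters is which of them an algorithm prefers.

### 1.1 Stochastic alternating direction method of multipliers

Applied to (1), the stochastic ADMM (SADMM) of Bian, Liang and Zhang [3] reads
$$\begin{aligned}
z_{t+1}&\in\arg\min_z\ \lambda\|z\|_0+\langle u_t,Ax_t-z\rangle+\tfrac\beta2\|Ax_t-z\|^2,\\
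x_{t+1}&=x_t-\tfrac1\tau\big(g_t+A^Tu_t+\beta A^T(Ax_t-z_{t+1})\big),\\
u_{t+1}&=u_t+\sigma\beta(Ax_{t+1}-z_{t+1}),
\end{aligned}\tag{2}$$
where $g_t$ estimates $\nabla H(x_t)$. We resolve ties in the first line in favour of zero.

The analysis in [3] requires a variance-reduced estimator. Its experiments also use a plain stochastic gradient, which in one $\ell_0$ reconstruction outperforms deterministic ADMM, SVRG and SAGA. This suggests a question: *what does (2) minimize if the variance is not reduced?* We answer it for the basic model of persistent noise,
$$g_t=\nabla H(x_t)+s\xi_t,\qquad s>0,\qquad \xi_t\ \text{i.i.d. } N(0,I_d). \tag{3}$$

### 1.2 Contributions

We fix $r=\beta/\tau$ and $\sigma$, let $t\to\infty$, and then let $\tau\to\infty$.

1. If $AA^T=I$, SADMM selects global minimizers of $H+\theta\lambda\|A\cdot\|_0$, together with their supports, where
$$\boxed{\ \theta=1-\frac r2-\frac{2r\sigma(2+\sigma)}{(2r+\sigma+r\sigma)^2}\ } \tag{4}$$
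This holds for all $(r,\sigma)$ admitted by the descent condition of [3]. The bias survives although the primal step $1/\tau$ tends to zero.

2. The factor $\theta$ does not depend on $H$, $\lambda$, $s$ or the dimension. Running SADMM with $\lambda/\theta$ therefore solves (1) globally in this limit.

3. For every surjective $A$, SADMM selects global minimizers of (1) itself if $r$, and then $\sigma$, are small enough.

### 1.3 Related work

Convergence of non-convex ADMM to critical points is studied in [14, 4] for surjective $A$, and in [16] under a subtransversality condition. Stochastic versions appear in [10, 3]. Hard thresholding converges to local minimizers [17]. The guarantees of Barber and Sidky [2] go beyond stationarity but require restricted strong convexity, which we do not assume. Diffusion approximations of stochastic ADMM [13] concern finite time horizons.

That Gaussian noise favours global minimizers of a smooth function is classical [11, 7], and proximal Langevin methods treat convex non-smooth terms [5]. In those settings the discretization bias disappears with the step size.

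The closest work is that of Azizian, Iutzeler, Malick and Mertikopoulos [1], who describe the long-run law of SGD on smooth objectives using Freidlin–Wentzell theory [6, 12]. We borrow from that theory the comparison of transitions between critical points, and from simulated annealing [9] the use of connected sublevel sets. Those results do not cover (2), which is discontinuous, degenerate in $u$, and evolves on two spatial scales. The smaller scale produces $\theta$. We know of no earlier appearance of this factor.

**Paper organisation.** Section 2 collects probabilistic tools. Section 3 states the results, and Section 4 gives an example. Complete proofs are in the appendix.

## 2 Preliminaries

Write $P_\vartheta=H+\vartheta\lambda\|A\cdot\|_0$ and $J(x)=\operatorname{supp}(Ax)$. For $J\subseteq\{1,\dots,m\}$, let $E_J=\{x:J(x)\subseteq J\}$, with orthogonal projector $\Pi_J$. The letters $c,C$ denote positive constants independent of $\tau$.

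**Lemma 2.1 (Harris' theorem, see [8]).** Let a Markov kernel satisfy $\mathcal Pf\le\gamma f+K$ for some $f\ge0$ and $\gamma\in(0,1)$. Suppose that for each $R$ the measures $\mathcal P(\omega,\cdot)$ with $f(\omega)\le R$ dominate a common non-zero measure. Then there is a unique invariant law $\pi$, it satisfies $\int f\,d\pi\le K/(1-\gamma)$, and the chain converges to it in total variation from every state.

**Lemma 2.2 (Flux balance).** Let $\pi$ be invariant for a chain $(\omega_t)$, and let $T_B=\min\{t\ge1:\omega_t\in B\}$. For disjoint $B,B'$ put $\Phi(B,B')=\int_B\mathbb P_\omega(T_{B'}<T_B)\,d\pi$. Then
$$\Phi(B,B')=\Phi(B',B),\qquad \int_B\mathbb P_\omega(T_{B'}\le t)\,d\pi\le t\,\Phi(B,B').$$

*Proof.* In stationarity, $t\Phi(B,B')$ is the expected number of passages from $B$ to $B'$ that start before time $t$. This gives the inequality. Passages in the two directions alternate, so dividing by $t\to\infty$ gives the identity. ∎

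The next lemma combines the Gaussian shift inequality for symmetric sets with the small ball estimate for Brownian motion [15].

**Lemma 2.3.** For deterministic $\bar\xi_0,\dots,\bar\xi_{T-1}\in\mathbb R^d$ and $M>0$,
$$\mathbb P\Big(\max_{t<T}\Big\|\sum_{j\le t}(\xi_j-\bar\xi_j)\Big\|\le M\Big)\ge c_d\exp\Big(-\tfrac12\sum_j\|\bar\xi_j\|^2-C_dT/M^2\Big).$$

## 3 Convergence analysis

**Assumption 3.1.**

- **A.1)** $\nabla H$ is Lipschitz, and $\langle\nabla H(x),x\rangle\ge c\|x\|^2-C$.
- **A.2)** $A$ is surjective. We write $\lambda_m=\lambda_{\min}(AA^T)$.
- **A.3)** For each $J$, the restriction $H|_{E_J}$ has finitely many critical points, and each satisfies $J(x)=J$.

By A.1, $H$ is coercive, and we normalize $H\ge0$. For a $C^2$ function satisfying A.1, Sard's theorem gives A.3 after almost every linear perturbation. Least squares with an injective design satisfies A.1 and A.3 for almost all data.

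We call the points in A.3 *wells* and denote their number by $N$. Every global minimizer of $P_\vartheta$ is a well.

The parameters $r,\sigma>0$ are required to satisfy
$$\frac{r\|A\|^2}{2}+\frac{12\sigma}{r\lambda_m}\le1. \tag{5}$$
The descent condition $\tilde\eta>0$ of [3] implies (5).

For large $\tau$, the chain (2)–(3) converges in law from every initial point to a unique invariant law $\pi_\tau$ (Lemma A.2). We say that SADMM *selects points of* a set $\mathcal M$ if, for every $\varepsilon>0$,
$$\lim_{\tau\to\infty}\lim_{t\to\infty}\mathbb P\big(\exists a\in\mathcal M:\ \|x_t-a\|<\varepsilon,\ \operatorname{supp}z_{t+1}=J(a)\big)=1.$$

**Theorem 3.2.** Suppose Assumption 3.1 and (5) hold, $AA^T=I$, and $\theta$ is given by (4). Then SADMM selects points of $\arg\min P_\theta$. Moreover, with $\mathcal I=P_\theta-\min P_\theta$, every Borel set $\Gamma\subseteq\mathbb R^d$ satisfies
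$$-\inf_{\operatorname{int}\Gamma}\mathcal I\le\liminf_{\tau\to\infty}\frac{s^2}{2\tau}\log\pi_\tau(x\in\Gamma)\le\limsup_{\tau\to\infty}\frac{s^2}{2\tau}\log\pi_\tau(x\in\Gamma)\le-\inf_{\operatorname{cl}\Gamma}\mathcal I .$$

**Theorem 3.3.** Suppose Assumption 3.1 holds. Let $\gamma_*\in(0,\infty]$ be the least positive value of $P_1-\min P_1$ at a well, and suppose
$$r\|A\|^2<2\min\{1,\gamma_*/(Nm\lambda)\}.$$
Then, for every sufficiently small $\sigma>0$, SADMM selects global minimizers of (1).

*Sketch of proof.* The details are in Appendix A.

**Step 1.** We rescale by the threshold $\sqrt{2\lambda/\beta}$. Creating a lasting non-zero coefficient becomes an optimal control problem for a switched linear system. When $AA^T=I$ its value is $\theta$. Removing a coefficient costs nothing.

**Step 2.** From its value function we build a stability function $\Psi$ that approximates $P_\theta$. An exponential of $\Psi$ decreases in expectation away from the wells, which bounds transition probabilities from above.

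**Step 3.** Explicit noise sequences give matching lower bounds. Flux balance then determines the mass of each well. For general $A$ the two bounds differ, by an amount that is small when $r$ and $\sigma/r$ are small.

**Remark 3.4 (Scope).** No bound on the time to reach equilibrium is claimed. The unbounded tails of (3) are also essential. If $x_0=0$, $u_0=0$ and the $g_t$ are bounded uniformly in $t$ and $\tau$, then Lemma A.1 gives $z_t\equiv0$ for large $\tau$. The theorems thus concern Gaussian noise, for instance noise added on purpose, and do not extend to bounded mini-batch noise.

## 4 An example

Condition (5) with $AA^T=I$ gives $\frac{11}{12}(1-\frac r2)<\theta<1-\frac r2$. Some values of (4) follow.

| $r$ | $0.1$ | $0.5$ | $1$ | $1.5$ |
|---|---|---|---|---|
| $\sigma$ | $0.001$ | $1/32$ | $1/24$ | $1/32$ |
| $\theta$ | $0.940$ | $0.692$ | $0.461$ | $0.230$ |

Consider wavelet denoising, with $H(x)=\frac12\|x-b\|^2$, $A$ orthogonal and $b$ generic. The solution of (1) keeps the entries of $Ab$ whose modulus exceeds $\sqrt{2\lambda}$. By Theorem 3.2, SADMM keeps those exceeding $\sqrt{2\theta\lambda}$. With the usual choice $\tau=\beta$, it applies less than half of the requested regularization weight.

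## 5 Conclusion

With persistent Gaussian noise, SADMM is asymptotically a global method for $\ell_0$ regularization, and for orthonormal transforms its step sizes rescale the regularizer by the factor (4). The exact long-run law for general surjective transforms, and any analogue for redundant frames, remain open.

## References

1. W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML, 2024.
2. R. F. Barber, E. Y. Sidky. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278.
3. F. Bian, J. Liang, X. Zhang. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. arXiv:2012.07401.
4. R. I. Boţ, D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.* 45, 2020.
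5. A. Durmus, É. Moulines, M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM J. Imaging Sci.* 11, 2018.
6. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
7. S. B. Gelfand, S. K. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29, 1991.
8. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63, 2011.
9. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.
10. F. Huang, S. Chen. Mini-batch stochastic ADMMs for nonconvex nonsmooth optimization. arXiv:1802.03284.
11. C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8, 1980.
12. Y. Kifer. A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.* 18, 1990.
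13. C. J. Li. A general continuous-time formulation of stochastic ADMM and its variants. arXiv:2404.14358.
14. G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25, 2015.
15. W. V. Li, Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.
16. H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.
17. Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. arXiv:1211.0056.

## Appendix A. Proofs of main theorems

Assumption 3.1 and (5) hold throughout, so $\sigma\le1/24$. We take $\tau$ large and write $\pi=\pi_\tau$.

### A.1 Properties of the rescaled iteration

Put
$$n=\frac{2\tau}{s^2},\quad h=\sqrt{\frac{2\lambda}\beta},\quad X=\frac xh,\quad U=\frac u{\beta h},\quad Y=AX+U,\quad w=-\frac g{\tau h}.$$
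The state is $\omega=(X,U)$. Its *active set* $J=\{i:|Y_i|>1\}$ is the support of the next $z$. Split $Y=Z+y$, with $Z$ supported on $J$ and $y$ on $J^c$. With $p=(I-rAA^T)y+Aw$, iteration (2) becomes
$$X^+=X-rA^Ty+w,\qquad Y^+=Z+(1+\sigma)p-\sigma U,\qquad U^+=\sigma p+(1-\sigma)U. \tag{6}$$
We regard $w$ as a control with cost $\mathcal E(w)=\|w\|^2/(2r)$. Then
$$n\lambda\,\mathcal E(w)=\|g\|^2/(2s^2). \tag{7}$$
Let $\nu^2=\|y\|^2+2\|U\|^2$. For the active set $J$ and any index set $K$,
$$\Pi_JX^+=\Pi_J(X+w),\qquad \|X-\Pi_KX\|+\|Y-A\Pi_KX\|\le C(\|Y_{K^c}\|+\|U\|), \tag{8}$$
where $C$ depends only on $A$.

**Lemma A.1 (Descent).** For $q\in\{2,11\}$ let $\vartheta_q=1-\frac{r\|A\|^2}2-\frac{(q+1)\sigma}{2r\lambda_m}>0$. Then
$$\|Y^+-Z\|^2+q\|U^+\|^2\le(1-\sigma^2)(\|y\|^2+q\|U\|^2)+\mathcal E(w)/\vartheta_q. \tag{9}$$
Consequently $V_q=\sum_i\min(Y_i^2,1)+q\|U\|^2$ satisfies $V_q^+\le V_q-\sigma^2\nu^2+\mathcal E(w)/\vartheta_q$.

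*Proof.* By (6), the left side of (9) equals
$$(1+(q+1)\sigma)\|p\|^2+(q-(q+1)\sigma)\|U\|^2-\sigma\big(q(1-\sigma)-1-\sigma\big)\|p-U\|^2,$$
and the last term can be dropped. Each eigenvalue $\mu$ of $rAA^T$ satisfies $(1-\mu)^2+2\mu\vartheta_q\le1-(q+1)\sigma$. Cauchy–Schwarz in singular coordinates therefore gives
$$\|p\|^2\le(1-(q+1)\sigma)\big(\|y\|^2+\mathcal E(w)/\vartheta_q\big),$$
and (9) follows. For the last claim, use $V_q=|J|+\|y\|^2+q\|U\|^2$ and $\sum_i\min((Y_i^+)^2,1)\le|J|+\|Y^+-Z\|^2$. ∎

**Lemma A.2 (Ergodicity).** The chain has a unique invariant law $\pi$ and converges to it from every state. For every $M$ there is $R$, independent of $\tau$, with $\pi(\|x\|+\|U\|\ge R)\le e^{-Mn}$.

*Proof.* Let $v=(\|U\|-\sqrt m)_+$. Since $\|y\|\le\sqrt m$, (6) gives $(v^+)^2\le(1-\sigma)v^2+C\|g\|^2/\tau$. Since $\langle y,AX\rangle\ge-\sqrt m\|U\|$,
$$\tau\|x^+\|^2-\tau\|x\|^2\le-2\langle g,x\rangle+C(1+v)+2\|g\|^2/\tau.$$
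By A.1, for a small fixed $\varepsilon$ the function $\Lambda=\tau(\|x\|^2+\varepsilon v^2)$ satisfies
$$\Lambda^+-\Lambda\le-c(\|x\|^2+v^2)+C(1+\|\xi\|^2).$$
For a small fixed $\alpha$, the function $f=e^{\alpha\Lambda}$ thus obeys $\mathcal Pf\le f/2+e^{C\tau}$.

Now use the coordinates $(X,F)$, where $F=U-\sigma AX$. From a bounded set of initial states, $F_1=U_0-\sigma Z_0$ is deterministic and bounded, while $X_1$ is a non-degenerate Gaussian. If all entries of $AX_1$ are large, then $F_2=(1-\sigma)F_1-\sigma^2AX_1$. Given $X_1$, the vector $X_2$ is again a non-degenerate Gaussian. As $A$ is surjective, the two-step laws dominate a common multiple of Lebesgue measure on some ball. Apply Lemma 2.1 to $\mathcal P^2$, and then Markov's inequality to $f$. ∎

### A.2 The cost of a new coefficient

If $AA^T=I$, then (6) splits into scalar systems $(Y_i,U_i)$ with controls $(Aw)_i$, whose costs sum to at most $\mathcal E(w)$. For the scalar system set
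$$\rho=1-\frac r2,\qquad k=\frac{r(2+\sigma)}{2\sigma},\qquad U_*=\frac{4k}{(2k+1)^2},\qquad Q(Y,U)=\rho Y^2-2YU+(1+k)U^2.$$
Condition (5) gives $k\ge12/\rho$, $\sigma\le\rho/6$ and $\vartheta_2,\vartheta_{11}\ge\rho/2$. Also
$$\theta=\rho-U_*=Q(1,U_*)+U_*^2/(4k).$$
When $|Y|\le1$, expanding (6) yields
$$Q(Y,U)+\mathcal E(w)-Q(Y^+,U^+)=\frac{\big(Y-(1-r)p-2rU\big)^2}{2r}. \tag{10}$$

**Lemma A.3.** Every finite scalar control that leads from $(Y_0,U_0)$ into $\mathcal O=\{|Y|>1+|U|\}$ has total cost at least $\theta-Q(Y_0,U_0)$.

*Proof.* Suppose the cost is smaller. Write
$$Q=\theta_1Y^2+(1+k)\Big(U-\frac Y{1+k}\Big)^2,\qquad \theta_1=\rho-\frac1{1+k},$$
and put $\epsilon_0=\theta-\theta_1=\frac1{(1+k)(2k+1)^2}$.

Let $t_1$ be the first time with $|Y|>1$. By symmetry assume $Y_{t_1}>1$. By (10), the cost $\mathcal R$ spent from $t_1$ onwards satisfies
$$Q(Y_{t_1},U_{t_1})+\mathcal R<\theta. \tag{11}$$
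Hence $\mathcal R<\epsilon_0\le1/(4k^3)$, $Y_{t_1}\le1+1/(2k)$ and $|U_{t_1}|\le1/k$.

*Case 1: $Y_t\ge1/2$ for all $t\ge t_1$.* For $\ell=2-2Y+U$, (6) gives
$$\ell^+-(1+\sigma)\ell+(2+\sigma)w=2\sigma(Y-1)+\sigma(2k-1)y\ge0.$$
Since $4k+2r(2+\sigma)^2=4k(1+\sigma)^2$, Cauchy–Schwarz shows that $\max(\ell,0)^2/(4k)$ decreases by at most $\mathcal E(w)$ in each step. It vanishes at the final state, so $\mathcal R\ge\max(\ell_{t_1},0)^2/(4k)$.

The function $Q+\max(\ell,0)^2/(4k)$ is convex. At $(1,U_*)$ its value is $\theta$ and its gradient is $(2\theta-U_*/k,\,0)$, whose first entry is positive. It is therefore at least $\theta$ on $\{Y\ge1\}$, contradicting (11).

*Case 2: there is a first time $t_2>t_1$ with $Y_{t_2}<1/2$.* From $t_1$ onwards, Lemma A.1 gives
$$V_{11}\le1+11/k^2+2\epsilon_0/\rho\le1+\rho/12.$$
In particular $|U|\le1$. Also $|w|\le\sqrt{2r\epsilon_0}\le\rho/41$. At time $t_2-1$ we have $Z\ge0$ and $0\le y\le1$, so $(1-r)y\ge-(1-\rho)$. Thus
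$$Y_{t_2}\ge-(1+\rho/6)(1-40\rho/41)-\rho/6\ge-1+\rho/2.$$
It follows that $Y_{t_2}^2\le1-\rho/2$, and at this time
$$V_2=\tfrac9{11}Y^2+\tfrac2{11}V_{11}\le1-\rho/3.$$
The final state has $V_2\ge1$. Lemma A.1 now gives $\mathcal R\ge\rho^2/6>\epsilon_0$, a contradiction. ∎

From now on we treat two settings together:

- **(O)** $AA^T=I$, with $\underline\theta=\overline\theta=\theta$.
- **(S)** $A$ is surjective and $\sigma$ is small in terms of $(A,r)$, with $\underline\theta=\vartheta_2$ and $\overline\theta=1$.

A *rest state* is a state with $\nu=0$. A finite control is *regular* if no $|Y_i|$ equals $1$ along its trajectory. The endpoint then depends continuously on the initial state. We say that $\omega'$ is reachable from $\omega$ *at price* $\gamma$ if regular controls from $\omega$, of cost at most $\gamma+\varepsilon$, end within $\varepsilon$ of $\omega'$ for every $\varepsilon>0$. By continuity, prices add under concatenation.

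**Lemma A.4.** Between rest states one can:

- (a) move without changing the sign pattern of $Y$, at price $0$;
- (b) remove one active index, at price $0$;
- (c) add one active index, of either sign, at price $\overline\theta$.

All other active entries stay active and keep their signs.

*Proof.* (a) Use $T$ equal controls in $E_J$. Then $y$ stays zero, while $U$ and the total cost are $O(1/T)$. In (b) and (c) we first use (a) to make the other active entries large.

(b) Bring $|Y_i|$ to $1+\varepsilon$ by (a), and then to $1-\varepsilon$ by one control in $E_J$ of size $O(\varepsilon)$. Now $\nu^2=(1-\varepsilon)^2+O(\varepsilon^2)<1$. With zero controls, (8) and (9) show that the active set stays fixed and the state converges to rest.

(c) *Setting (O).* Run the scalar system backwards from $(1,U_*)$, choosing each predecessor so that the right side of (10) vanishes:
$$p=(1-\sigma)Y^++\sigma U^+,\qquad U=(1+\sigma)U^+-\sigma Y^+,\qquad Y=(1-r)p+2rU.$$
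In the coordinates $(Y,\,2Y-(2k+1)U)$, this recursion starts at $(1,\frac2{2k+1})$ and has matrix
$$\begin{pmatrix}(1+\sigma)(1-r)&-\sigma\\ \sigma(1-r)&1-\sigma\end{pmatrix}.$$
Since $|1-r|\le1-12\sigma$, the matrix is a strict contraction in the maximum norm. So all predecessors have $|Y|<1$, uniformly, and they tend to zero. By (10), their controls have total cost $Q(1,U_*)$.

The same matrix governs forward inactive steps in the coordinates $(Y,U)$. We may therefore truncate the path and start it at zero, with arbitrarily small error. Scaling by $\alpha$ slightly above $1$, we reach $\alpha(1,U_*)$ at price $\alpha^2Q(1,U_*)$.

Next apply $w=\sigma U/(1+\sigma)$ repeatedly. This keeps $Y=\alpha$, divides $U$ by $1+\sigma$ in each step, and costs $\alpha^2U_*^2/(4k)$ in total. The overall price is $\alpha^2\theta$. Use (a) and let $\alpha\downarrow1$.

*Setting (S).* Let $K=J^c\ni i$, let $A_K$ consist of the corresponding rows, and put $M=I-rA_KA_K^T$. Choose $\alpha>1$ with $\alpha\|M\|<1$ and $\alpha^2(1-\frac r2(AA^T)_{ii})<1$. For $\sigma=0$, steer $Y_K$ through
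$$0,\ \alpha M^je_i,\ \alpha M^{j-1}e_i,\ \dots,\ \alpha e_i$$
with controls of least norm. A step from $Mv$ to $v$ costs $v^T(I-M^2)(I-\frac r2A_KA_K^T)v$. As $j\to\infty$ the total tends to $\alpha^2(1-\frac r2(AA^T)_{ii})$, so it is below $1$ for some fixed $j$.

For small $\sigma>0$ the same controls are regular, and they end with $Y_i$ near $\alpha$ and $\nu$ small. Zero controls then lead to rest, by (8) and (9). Negating the controls gives the other sign. ∎

### A.3 The stability function

Let $J'=\{i:|Y_i|>1+|U_i|\}$.

**Lemma A.5.** Let $\eta\in(0,1)$. For every small $\delta>0$ there is a Borel function $V(Y,U)$, independent of $\tau$, such that
$$|J'|+c\nu^2\le V\le m+1+\nu^2,\qquad |J|\le V\le|J|+\delta^2\ \text{ if }\nu<\delta.$$
Moreover, every step of (6) satisfies one of the following:

- (i) $\underline\theta(V^+-V)\le(1+\eta)\mathcal E(w)-c$;
- (ii) $\nu<\delta$, $J^+=J$ and $V^+\le V$.

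*Proof.* In setting (O), let $\mathcal C(Y,U)$ be the infimal scalar cost of reaching $\mathcal O$. It is Borel, being a countable infimum of semialgebraic functions. Put
$$V^\circ=\sum_i\min\Big\{1,\frac{(\theta-\varepsilon-\mathcal C(Y_i,U_i))_+}{\theta-2\varepsilon}\Big\}.$$
Then $V^\circ\ge|J'|$, and one step increases $V^\circ$ by at most $\mathcal E(w)/(\theta-2\varepsilon)$.

If $\nu<\delta$ and $\delta$ is small, then $V^\circ=|J|$. Indeed, inactive entries contribute $0$ by Lemma A.3, and an active entry reaches $\mathcal O$ with the single control $\delta\operatorname{sign}Y_i$.

With $0<\nu_0\ll\delta$, define
$$V=(1-\alpha)V^\circ+\alpha\big(|J|+\max(\nu,\nu_0)^2\big).$$
In setting (S) take $\alpha=1$. In setting (O) take $\alpha$ and $\varepsilon$ small in terms of $\eta$. The stated bounds are immediate, and Lemma A.1 gives
$$\underline\theta(V^+-V)\le(1+\tfrac\eta2)\mathcal E(w)-\alpha\underline\theta\big[\sigma^2\max(\nu,\nu_0)^2-(\nu_0^2-(\nu^+)^2)_+\big].$$
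This yields (i) if $\nu^+\ge\nu_0$. It also yields (i) if $\max(\nu,\|w\|)\ge\delta$, provided $\nu_0$ is small enough.

Otherwise $\nu,\|w\|<\delta$ and $\nu^+<\nu_0$. Then $Y^+-Y=O(\delta)$, while at both times each $|Y_i|$ is below $\delta$ or above $1$. Hence $J^+=J$, and (ii) follows. ∎

Set $W=P_{\underline\theta}$ and
$$\Psi=H(\Pi_Jx)+\underline\theta\lambda V.$$
On $\{\Psi<R\}$, both $x$ and $U$ are bounded uniformly in $\tau$. By (8), the point $x'=\Pi_{J'}x$ satisfies there
$$\|x-x'\|=O(h),\qquad W(x')\le\Psi+O(h). \tag{12}$$
For $a\in\mathbb R^d$ let
$$B_a(\delta)=\{\omega:\ J=J(a),\ \|x-a\|<\delta,\ \nu<\delta\}.$$
Let $B$ be the union of the sets $B_a=B_a(\delta)$ over all wells $a$. For small $\delta$ these sets are disjoint, and $|\Psi-W(a)|\le\eta$ on $B_a$.

**Lemma A.6.** Let $n'=n/(1+2\eta)$. For each $R$, uniformly on $\{\Psi<R\}$ as $\tau\to\infty$,
$$\mathbb E_\omega e^{n'(\Psi^+-\Psi)}\le1-c\,\mathbf 1_{\omega\notin B}+o(1).$$

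*Proof.* In any step, (8) shows that $\Pi_Jx$ moves by at most $Ch(1+\|w\|)$. So $H(\Pi_Jx)$ increases by at most $Ch(1+\|w\|^2)$. In alternative (i), (7) then gives
$$n'(\Psi^+-\Psi)\le-cn+\frac{1+3\eta/2}{1+2\eta}\,\frac{\|g\|^2}{2s^2}.$$
This alternative contributes $O(e^{-cn})$ to the expectation.

In alternative (ii), put $G=\Pi_J\nabla H(\Pi_Jx)$. By (8),
$$\Psi^+-\Psi\le-\langle G,g\rangle/\tau+C\|g\|^2/\tau^2.$$
Since $\langle G,\nabla H(x)\rangle=\|G\|^2+O(h)$, the contribution is at most
$$\mathbf 1_{\nu<\delta}\exp\Big(-\frac{4\eta\|G\|^2}{s^2(1+2\eta)^2}\Big)+o(1).$$
If $\nu<\delta$ and $\omega\notin B$, then $\|G\|\ge c$ by A.3 and compactness. ∎

### A.4 Lower bounds for transitions

Define $D(a,b)$ as the infimum of those $\gamma\ge0$ for which some $\delta>0$ has the following property. For every $\delta'>0$ and all large $\tau$, the chain started anywhere in $B_a(\delta)$ visits $B_b(\delta')$ within $O(\tau)$ steps with probability at least $e^{-n\gamma}$. By the strong Markov property, $D$ satisfies the triangle inequality.

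**Lemma A.7.** Fix a set $J$ and signs $(\varsigma_i)_{i\in J}$. Let $\varphi:[0,T]\to\{x\in E_J:\varsigma_i(Ax)_i\ge0,\ i\in J\}$ be a $C^1$ path from $a$ to $b$. Then
$$D(a,b)\le\frac14\int_0^T\|\dot\varphi+\Pi_J\nabla H(\varphi)\|^2dt+\overline\theta\lambda\big(|J|-|J(a)|\big). \tag{13}$$

*Proof.* Choose $\mathbf e\in E_J$ with $(A\mathbf e)_i=3\varsigma_i$ on $J$. Starting from any state of $B_a(\delta)$, we construct a deterministic noise sequence $\bar\xi$ in three phases.

*Phase 1.* Activate $J\setminus J(a)$ by Lemma A.4, ending with $\nu$ small and $\varsigma_i(A\Pi_JX)_i\ge2$ on $J$. Enlarging entries that stay active does not affect the rest of (6). So, for small $\delta$, one fixed regular control works for all initial states and all large $\tau$. It moves $x$ by $O(h)$.

*Phase 2.* Choose $\bar\xi_t\in E_J$ so that $\Pi_Jx$ moves along a segment to $a+h\mathbf e$ in $\lceil\delta\tau\rceil$ steps, and then along $\varphi+h\mathbf e$ in $\lceil T\tau\rceil$ steps. Throughout, $\varsigma_i(A\Pi_JX)_i\ge2$ on $J$ and $w=O(h)$. By (8), (9) and induction, the active set stays equal to $J$, with a fixed margin from the thresholds. At the end $\nu=O(h)$.

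*Phase 3.* The state is now within $O(h)$ of the rest state $X=b/h+\mathbf e$. Remove $J\setminus J(b)$ by a fixed regular control of arbitrarily small cost, ending in $B_b(\delta'/2)$.

By (7) in Phases 1 and 3, and a Riemann sum in Phase 2, $\frac1{2n}\sum\|\bar\xi_t\|^2$ exceeds the right side of (13) by an arbitrarily small amount at most.

Now perturb $\bar\xi$ by a sequence whose partial sums have norm at most $\tau^{1/4}$. For a fixed active set, (6) is linear in $(X,U,w)$, and by (9) the powers of its state matrix converge geometrically. The reference trajectory changes its active set a bounded number of times. Its transition matrices are therefore bounded and have bounded total variation in the starting time.

As long as the two trajectories have the same active sets, summation by parts and A.1 show that their difference $d_t$ in $(X,U)$ satisfies
$$\|d_t\|\le C\tau^{-1/4}+\frac C\tau\sum_{j<t}\|d_j\|.$$
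There are $O(\tau)$ steps, so Gronwall's inequality gives $d_t=O(\tau^{-1/4})$. Hence the active sets always agree, and the perturbed trajectory ends in $B_b(\delta')$. Lemma 2.3 with $M=\tau^{1/4}$ finishes the proof. ∎

Put $\overline W=P_{\overline\theta}$ and $\Delta=m\lambda(\overline\theta-\underline\theta)$, so that $W\le\overline W\le W+\Delta$. Say that $x$ *drains to* a well $a$ if
$$D(x,a)=0\qquad\text{and}\qquad D(a,x)\le\overline W(x)-\overline W(a).$$

**Lemma A.8.**

- (a) Every point drains to some well.
- (b) Let $S$ be a set of wells. If a connected component of $\{W\le R\}$ contains wells both in and outside $S$, then $D(a,b)\le R+\Delta-W(a)$ for some wells $a\in S$ and $b\notin S$.

*Proof.* (a) Run the gradient flow of $H|_{E_{J(x)}}$ from $x$. Either it reaches a point of smaller support, or it keeps its sign pattern and converges to a well, by A.1 and A.3. The integral term in (13) vanishes along the flow, and along the reversed flow it equals the increase of $H$. A segment of length $\varepsilon$, traversed at unit speed, contributes $O(\varepsilon)$, which handles convergence in infinite time. Induction on $|J(x)|$ gives the claim.

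(b) The component is covered by two sets: its points that drain to $S$, and its points that drain to $S^c$. Both are non-empty, since a well drains to itself. By connectedness, some point $x$ of one set is a limit of points $x_j$ of the other. We may assume that the $x_j$ share a sign pattern and drain to the same well. By (13),
$$D(x_j,x)\to0,\qquad D(x,x_j)\le\overline W(x_j)-\overline W(x)+o(1).$$
Let $a\in S$ and $b\notin S$ be the two wells involved. Whichever of them $x$ drains to, the triangle inequality gives
$$D(a,b)\le\overline W(x_j)-\overline W(a)+o(1)\le R+\Delta-W(a)+o(1).\qquad∎$$

### A.5 Proofs of Theorems 3.2 and 3.3

Fix a small $\eta$, and then take $\delta$ small enough for the finitely many uses below. The constants in $O(\eta)$ do not depend on $\eta$ or $\delta$. Put
$$\mu_a=\pi(B_a)e^{nW(a)},\qquad W_*=\min W.$$

**Step 1: the mass lies near the wells.** By Lemma A.2, a large $R$ makes $\pi(\Psi\ge R)\le e^{-Mn}$, for any prescribed $M$. Apply invariance of $\pi$ to the bounded function $\min(\Psi,R)$. Lemma A.6 and the inequality $v\le e^v-1$ give
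$$\pi(B)\to1. \tag{14}$$
Applying invariance to $e^{n'\min(\Psi,R)}$ instead gives
$$\int_{\{\Psi<R\}}e^{n'\Psi}d\pi\le C\int_Be^{n'\Psi}d\pi\le Ce^{n\eta}\max_a\mu_a. \tag{15}$$
By (12), the left side is at least $\frac12e^{n'(W_*-o(1))}$. A global minimizer of $W$ is a well. Therefore
$$\min_a\mu_a\le e^{nW_*},\qquad \max_a\mu_a\ge e^{n(W_*-O(\eta))}. \tag{16}$$

**Step 2: comparison of the wells.** Let $S$ be a non-empty proper subset of the wells, and put $B_S=\bigcup_{a\in S}B_a$. Let $R_S<\infty$ be the infimum of the levels $R$ to which Lemma A.8(b) applies. That lemma and Lemma 2.2 give
$$\Phi(B_S,B_{S^c})\ge e^{-n(R_S+\Delta+O(\eta))}\min_{a\in S}\mu_a. \tag{17}$$

We now bound the reverse flux. No component of the compact set $\{W\le R_S-\eta\}$ meets both $S$ and $S^c$. It therefore splits into disjoint compact sets $K_1$ and $K_2$, containing its wells from $S$ and from $S^c$ respectively. Fix a neighbourhood $\mathcal N$ of $K_2$ at positive distance from $K_1$. With $R'=R_S-3\eta$, put
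$$f=\begin{cases}e^{n'\min(\Psi,R')},&x\in\mathcal N,\\ e^{n'R'},&x\notin\mathcal N.\end{cases}$$
If $f(\omega)<e^{n'R'}$, then (12) places $x$ within $O(h)$ of $K_2$. Leaving $\mathcal N$ in one step then has probability $O(e^{-c\tau^2})$. Together with Lemma A.6, this shows that

- $f=e^{n'R'}$ on $B_S$;
- $\mathcal Pf\le f$ outside $B_{S^c}$;
- $\mathcal Pf\le3e^{n'(W(b)+\eta)}$ on $B_b$, for each well $b\notin S$.

By optional stopping, $\mathbb P_\omega(T_{B_S}<T_{B_{S^c}})\le3e^{-n'(R'-W(b)-\eta)}$ for $\omega\in B_b$. Hence
$$\Phi(B_{S^c},B_S)\le e^{-n(R_S-O(\eta))}\max_{b\notin S}\mu_b. \tag{18}$$
The two fluxes are equal, so
$$\min_{a\in S}\mu_a\le e^{n(\Delta+O(\eta))}\max_{b\notin S}\mu_b.$$
Apply this with $S$ consisting of the $j$ wells of largest $\mu_a$, for $j=1,\dots,N-1$. With (16), we obtain for every well
$$\Big|\frac1n\log\mu_a-W_*\Big|\le(N-1)\Delta+O(\eta). \tag{19}$$

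**Step 3: proof of Theorem 3.2.** Here $W=P_\theta$ and $\Delta=0$. For small $\eta$, (19) gives $\pi(B_a)\to0$ whenever $W(a)>W_*$. With (14), this proves the selection statement.

For the upper bound, let $\Gamma$ be non-empty. On $\{x\in\Gamma,\ \Psi<R\}$ we have $\Psi\ge\inf_{\operatorname{cl}\Gamma}W-o(1)$, by (12), boundedness and lower semicontinuity of $W$. Thus (15) and (19) give
$$\pi(x\in\Gamma)\le e^{-Mn}+\exp\Big(-n\big(\inf_{\operatorname{cl}\Gamma}W-W_*-O(\eta)\big)\Big).$$

For the lower bound, let $\bar x\in\operatorname{int}\Gamma$ drain to the well $a$, and choose $\delta'$ so that $x\in\Gamma$ on $B_{\bar x}(\delta')$. Stationarity, a union bound over $O(\tau)$ steps, and (19) give
$$\pi(x\in\Gamma)\ge\frac{\pi(B_a)}{C\tau}\,e^{-n(W(\bar x)-W(a)+\eta)}\ge e^{-n(W(\bar x)-W_*+O(\eta))}.$$
Since $\eta$, $M$ and $\bar x$ are arbitrary, both bounds follow. ∎

**Step 4: proof of Theorem 3.3.** As $\sigma\downarrow0$, we have $\Delta\to m\lambda r\|A\|^2/2$. For small $\sigma$, condition (5) therefore holds, setting (S) applies, and $N\Delta<\gamma_*$. Since $W\le P_1\le W+\Delta$, a well $a$ that does not minimize $P_1$ satisfies
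$$W(a)-W_*\ge\gamma_*-\Delta>(N-1)\Delta.$$
For small $\eta$, (19) gives $\pi(B_a)\to0$. The theorem follows from (14). ∎
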